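# Disturbance-Independent Tracking Bounds for ResNet-Based Adaptive Control with a Trainable Shortcut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ResNet-based controller and gradient adaptation law of Nino et al. are analyzed after a trainable shortcut is placed in the zeroth block and the compact search space is replaced by an explicit unbounded one. The zeroth block needs at least two hidden layers, and the residual blocks must satisfy a checkable monotonicity and growth condition. For fully actuated second-order systems whose drift grows more slowly than the cube of the velocity, the position error converges exponentially to a ball, from every initial state and for all positive gains, with all signals bounded. The bound is explicit and is independent of the drift, the inertia, the target, and the size of the disturbance, including during the transient. For arbitrary continuous drift, the result is semi-global. Counterexamples show that the result fails with one hidden layer, with a compact search space, or with a growth exponent above three.

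## I. Introduction

Lyapunov-based adaptation laws allow every layer of a deep neural network (DNN) to be trained while the network controls an uncertain system [2]. Such laws have been developed for residual neural networks (ResNets) [1], [3], and have been combined with composite and concurrent learning [4], [5]. Their analyses expand the network about ideal weights and treat the reconstruction error and the Taylor remainder as disturbances [6], [7]. The guarantees therefore depend on bounds for these quantities. For example, asymptotic tracking is obtained in [3] with a sliding-mode gain that exceeds their sum.

The closest result is [1, Theorem 1], which concerns a pre-activation ResNet and a continuous controller. It gives exponential convergence of the tracking and weight errors to a ball, under a gain condition, a strict convexity assumption, and a restriction on the initial state. The radius of the ball grows with the disturbance and the reconstruction error, and it always exceeds the radius of the search space.

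Bounds that do not depend on the disturbance are known in high-gain control, which goes back to [9] and related work. The dead-zone designs in [10] and [11] have an assignable ultimate bound, but that bound does not cover the transient. Prescribed transients are obtained by switching in [12], and by funnel and prescribed performance control in [13], [14]. The latter two methods need no growth condition on the drift. However, their feedback is singular on a boundary in the error space and is undefined beyond it.

In this paper, a disturbance-independent transient bound is shown to result from gradient adaptation alone. The control input and the update law of [1] are retained, with a scalar learning rate. No sliding-mode term, dead zone, or barrier is added, and the controller is defined at every plant state. The changes are a linear shortcut in a zeroth block with at least two hidden layers, and a search space on which the residual blocks satisfy Assumption 2. The contributions are as follows.

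1. For drift that is subcubic in the velocity, convergence is global and requires no gain condition, convexity assumption, approximation property, or knowledge of the inertia. The radius of the position error ball is computed from design parameters and initial weights, and it can be made arbitrarily small. For other continuous drifts, the result is semi-global in the learning rate.
2. For subcubic drift and zero leakage, the position error converges to zero under every bounded continuous disturbance. With a pruned shortcut, the velocity error also converges to zero and the input is bounded, although the weights may grow.
3. The depth requirement, the unbounded search space, and the exponent three are each shown to be necessary for the global result.

Several ingredients are known. Scaled shortcuts were examined in [8]. The balance between layers under gradient flow appears in [15], [16]. Tracking the correlation of the weights with a fixed linear map is the perceptron argument, applied to two-layer networks in [17]. Passivity of gradient adaptation is classical. The new observation is that, with two hidden layers, these properties would drive the weights to infinity if the squared tracking error exceeded a fixed budget, while an energy estimate shows that the weights remain finite.

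## II. Deep Residual Neural Network Model

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_2$ denotes the spectral norm. All activation functions are smooth.

Let $\kappa\in\mathbb R^{4n}$ be the network input, and let the zeroth block have $\ell$ hidden layers with augmented outputs

$$\phi_0\triangleq\begin{bmatrix}\kappa\\1\end{bmatrix},\qquad \phi_j\triangleq\begin{bmatrix}\varsigma_j(V_{0,j-1}^\top\phi_{j-1})\\1\end{bmatrix},\quad j=1,\dots,\ell .$$

The widths and the activations $\varsigma_j$ are arbitrary. In [1], the output of this block is $A_\ell\phi_\ell$, where $A_\ell\triangleq V_{0,\ell}^\top$. Here the output is $x_\ell\in\mathbb R^n$, where

$$x_0\triangleq A_0\phi_0,\qquad x_j\triangleq c_jx_{j-1}+A_j\phi_j,\quad j=1,\dots,\ell, \tag{1}$$

with trainable matrices $A_j$ and scalars $c_j$. Equivalently, each hidden layer receives $n$ additional neurons with identity activation, linked by the weight matrices $c_jI_n$.

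The $b\ge0$ residual blocks are the fully connected pre-activation blocks of [1]:

$$\kappa_1\triangleq x_\ell,\qquad \kappa_{i+1}\triangleq\kappa_i+\Phi_i(\psi_i(\kappa_i),\theta_i),\quad i=1,\dots,b,$$

where $\Phi_i$ is a DNN with weights $\theta_i$ and $\psi_i$ is an activation layer. Let $\vartheta$ collect $V_{0,0},\dots,V_{0,\ell-1},\theta_1,\dots,\theta_b$, and let $\Theta$ collect $\vartheta$ and all $A_j$ and $c_j$. The network output and the Jacobian of the residual part are written as

$$\Psi(\kappa,\Theta)\triangleq\kappa_{b+1}=T(x_\ell,\vartheta),\qquad P\triangleq\frac{\partial T}{\partial x}(x_\ell,\vartheta).$$

Define $\pi_j\triangleq\prod_{i=j+1}^{\ell}c_i$, with $\pi_\ell=1$. For fixed $r\in\mathbb R^n$, the gradients of $r^\top\Psi$ with respect to $A_j$ and $c_j$ are, respectively,

$$G_j=\pi_jP^\top r\phi_j^\top,\qquad H_j=\pi_jr^\top Px_{j-1}. \tag{2}$$

By (1), $\pi_jx_j=\sum_{i\le j}\pi_iA_i\phi_i$. Therefore,

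$$c_jH_j=\sum_{i<j}\langle A_i,G_i\rangle,\qquad \sum_{i=0}^{\ell}\langle A_i,G_i\rangle=r^\top Px_\ell . \tag{3}$$

## III. Problem Formulation

Consider the system

$$M(q)\ddot q=f(q,\dot q)+g(q,\dot q,t)u+\omega(t), \tag{4}$$

with position $q\in\mathbb R^n$, input $u\in\mathbb R^m$, and target $q_d(t)\in\mathbb R^n$. The vector $\kappa\triangleq[q^\top\ \dot q^\top\ q_d^\top\ \dot q_d^\top]^\top$ is measured. The functions $M$, $f$, $\omega$, and $\ddot q_d$ are unknown.

**Assumption 1.** The matrix $M$ is continuously differentiable, symmetric, and positive definite. The drift $f$ is continuous, and $\omega$ is continuous and bounded. The target is twice continuously differentiable, with $q_d,\dot q_d,\ddot q_d$ bounded. The matrix $g$ is known, continuous, and of full row rank. Its right pseudoinverse $g^+$ is bounded, uniformly in $t$, on bounded sets of $(q,\dot q)$.

None of these bounds needs to be known. The setting of [1] corresponds to $M=I_n$ and a bounded target generated by continuous autonomous dynamics.

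The drift is called *subcubic* if, for every compact $Q\subset\mathbb R^n$,

$$\lim_{\|v\|\to\infty}\ \sup_{q\in Q}\frac{\|f(q,v)\|}{\|v\|^3}=0 .$$

Growth in $q$ is unrestricted. In particular, Euler–Lagrange systems with arbitrary continuous potential forces and at most quadratic drag have subcubic drift.

The objective is to regulate the tracking error $e\triangleq q_d-q$ exponentially to a ball that does not depend on $M$, $f$, $\omega$, or $q_d$.

## IV. Control Synthesis

For a gain $k_1>0$, define the auxiliary error

$$r\triangleq\dot e+k_1e=E\phi_0,\qquad E\triangleq\begin{bmatrix}-k_1I_n&-I_n&k_1I_n&I_n&0\end{bmatrix}, \tag{5}$$

so that $\|E\|=\sqrt{2n(1+k_1^2)}$. Because $r$ is a linear function of the network input, (2) gives

$$\langle E,G_0\rangle=\pi_0\,r^\top Pr. \tag{6}$$

### A. Parameter Search Space

The weights $\vartheta$ are confined to a nonempty compact convex set $\mho_0$.

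**Assumption 2.** There are constants $\mu,\overline\mu>0$ and $\eta\ge0$ such that, for all $x_\ell,v\in\mathbb R^n$ and $\vartheta\in\mho_0$,

$$v^\top Pv\ge\mu\|v\|^2,\qquad \|P\|_2\le\overline\mu,\qquad \|T(x_\ell,\vartheta)-Px_\ell\|\le\eta .$$

*Remark 1.* Assumption 2 involves only the network. Its last two conditions hold if $\varsigma'(s)$ and $\varsigma(s)-s\varsigma'(s)$ are bounded for each activation $\varsigma$ in the residual blocks, as is the case for tanh, softplus, and Swish. Indeed, maps $F$ for which $F'(x)$ and $F(x)-F'(x)x$ are bounded include the affine maps and are closed under sums and compositions. The resulting bounds are uniform on $\mho_0$.

If the $i$th residual branch has Lipschitz constant at most $L_i$ for weights in $\mho_0$, then $\|P-I_n\|_2\le\prod_i(1+L_i)-1$. The first condition then holds with $\mu=2-\prod_i(1+L_i)$ whenever this number is positive. Section VI verifies this for the residual blocks used in the experiment of [1].

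Select any $\underline c>0$, let $a\triangleq\langle A_0,E\rangle/\|E\|$, and define the closed convex set

$$\mho\triangleq\left\{\Theta:\ \vartheta\in\mho_0,\ \ a\ge\underline c,\ \ c_j\ge\underline c\ \text{ and }\ A_j\in\mathcal A_j\ \text{ for all } j\right\}. \tag{7}$$

In the basic design, each $\mathcal A_j$ is the whole matrix space. More generally, $\mathcal A_0,\dots,\mathcal A_{\ell-1}$ may be linear subspaces with $E\in\mathcal A_0$, and $\mathcal A_\ell$ may be any closed convex set containing zero. The shortcut is called *pruned* if $\mathcal A_0=\operatorname{span}\{E\}$, $\mathcal A_j=\{0\}$ for $0<j<\ell$, and $\mathcal A_\ell$ is compact.

### B. Control Design

The control input and update law are those of [1] with $\Gamma=\gamma I$:

$$u=g^+(q,\dot q,t)\left((1-k_1^2)e+(k_1+k_2)r+\Psi(\kappa,\widehat\Theta)\right), \tag{8}$$

$$\dot{\widehat\Theta}=\operatorname{proj}_\mho\left(\gamma\left(\frac{\partial\Psi(\kappa,\widehat\Theta)}{\partial\widehat\Theta}^{\!\top}r-k_3\widehat\Theta\right)\right), \tag{9}$$

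where $k_2,\gamma>0$ and $k_3\ge0$. The operator $\operatorname{proj}_\mho$ is taken to be the Euclidean projection onto the tangent cone of $\mho$ at $\widehat\Theta$, as in [7]. From here on, $A_j$, $c_j$, $a$, and $\vartheta$ refer to the estimate $\widehat\Theta$, and $\lambda\triangleq\gamma k_3$.

## V. Stability Analysis

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. A continuous vector field projected onto the tangent cones of a closed convex set has a local solution from each point of that set [18, Ch. 5]. This result applies to the closed loop, with time included as a state. Since the projection does not increase norms, a solution that is bounded on a finite interval can be continued.

Define

$$S\triangleq\sum_{j=0}^{\ell}\|A_j\|^2,\qquad d_j\triangleq c_j^2-\sum_{i<j}\|A_i\|^2,\qquad \Lambda\triangleq\max\Big\{\underline c^2,\ \max_{1\le j\le\ell}|d_j(t_0)|\Big\},$$

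and

$$B\triangleq\frac{\sqrt{2n(1+k_1^2)}\,\left(1+\Lambda/\underline c^2\right)}{\gamma\,\mu\,\underline c^{\,\ell-1}}. \tag{10}$$

The constant $B$ depends only on the controller and its initial weights. The first result describes the weight dynamics and does not use (4).

**Lemma 1.** *Let $\ell\ge2$ and let Assumption 2 hold. For $t_0\le s\le t$ in the interval of existence of a solution, and for every $\beta>0$,*

$$|d_j(t)|\le\underline c^2+(\Lambda-\underline c^2)\,\mathrm e^{-2\lambda(t-t_0)}\le\Lambda, \tag{11}$$

$$\int_s^t\|r\|^2\,\mathrm d\tau\le B\big(1+\lambda(t-s)\big), \tag{12}$$

$$\int_{t_0}^t\mathrm e^{-\beta(t-\tau)}\|r(\tau)\|\,\mathrm d\tau\le\frac{\sqrt{B(\beta+\lambda)}}{\beta}, \tag{13}$$

$$\frac{\dot S}{2\gamma}\le r^\top\Psi+\eta\|r\|-k_3S+k_3\underline c^2 . \tag{14}$$

*Proof:* The projection acts separately on $\vartheta$, each $A_j$, and each $c_j$. Orthogonal projection onto a subspace preserves inner products with the elements of that subspace. Hence (6) and (9) give

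$$\dot a=\frac{\gamma\pi_0}{\|E\|}r^\top Pr-\lambda a+\nu_0,\qquad \dot c_j=\gamma H_j-\lambda c_j+\nu_j, \tag{15}$$

and

$$\begin{aligned}
\langle A_0,\dot A_0\rangle&=\gamma\langle A_0,G_0\rangle-\lambda\|A_0\|^2+a\nu_0,\\
\langle A_j,\dot A_j\rangle&=\gamma\langle A_j,G_j\rangle-\lambda\|A_j\|^2,\qquad 0<j<\ell,\\
\langle A_\ell,\dot A_\ell\rangle&\le\gamma\langle A_\ell,G_\ell\rangle-\lambda\|A_\ell\|^2 .
\end{aligned} \tag{16}$$

The last inequality uses $0\in\mathcal A_\ell$. The corrections $\nu_0$ and $\nu_j$ vanish unless $a=\underline c$ and $c_j=\underline c$, respectively. In those cases, each is the smallest nonnegative number that makes the corresponding derivative nonnegative. Since $\pi_0r^\top Pr\ge0$,

$$0\le a\nu_0\le\lambda\underline c^2 . \tag{17}$$

Summing (16) and using (3), (17), and $\|\Psi-Px_\ell\|\le\eta$ yields (14).

By the first identity in (3), the gradient terms cancel in the derivative of $d_j$:

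$$\dot d_j=-2\lambda d_j+2c_j\nu_j-2a\nu_0 .$$

If $d_j>\underline c^2$, then $c_j>\underline c$, so $\nu_j=0$ and $\dot d_j\le-2\lambda(d_j-\underline c^2)$. If $d_j<-\underline c^2$, then (17) gives $-\dot d_j\le-2\lambda(-d_j-\underline c^2)$. Thus $\max\{|d_j|-\underline c^2,0\}$ decays at rate at least $2\lambda$, which proves (11).

It follows from (11) and $c_j\ge\underline c$ that

$$a^2\le\|A_0\|^2\le c_j^2+\Lambda\le(1+\Lambda/\underline c^2)\,c_j^2 .$$

Because $\ell\ge2$,

$$\pi_0\ge\underline c^{\,\ell-2}c_1c_2\ge\frac{\underline c^{\,\ell-2}a^2}{1+\Lambda/\underline c^2}.$$

Substituting this bound into (15) and using (10) gives

$$\dot a\ge\frac{a^2\|r\|^2}{\underline c\,B}-\lambda a .$$

Consequently, $W\triangleq B\underline c/a$ satisfies

$$0<W\le B,\qquad \dot W\le-\|r\|^2+\lambda B. \tag{18}$$

Integrating (18) yields (12). Moreover, $\frac{\mathrm d}{\mathrm d\tau}(\mathrm e^{\beta\tau}W)\le\mathrm e^{\beta\tau}\big((\beta+\lambda)B-\|r\|^2\big)$, and integration gives

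$$\int_{t_0}^t\mathrm e^{-\beta(t-\tau)}\|r(\tau)\|^2\,\mathrm d\tau\le B\left(1+\frac{\lambda}{\beta}\right).$$

The Cauchy–Schwarz inequality then yields (13). ∎

Lemma 1 does not exclude finite escape. For that purpose, consider the function

$$V\triangleq\frac12r^\top M(q)r+\frac{S}{2\gamma},$$

which involves no ideal weights.

**Theorem 1.** *Consider the system (4) with the input (8), the update law (9), and the search space (7). Let $\ell\ge2$, let Assumptions 1 and 2 hold, and let $k_1,k_2,\gamma,\underline c>0$ and $k_3\ge0$.*

*(a) If $f$ is subcubic, then for every initial state and every $\widehat\Theta(t_0)\in\mho$, each maximal solution exists for all $t\ge t_0$ and satisfies (12) and*

$$\|e(t)\|\le\|e(t_0)\|\,\mathrm e^{-k_1(t-t_0)}+\frac{\sqrt{B(k_1+\lambda)}}{k_1}. \tag{19}$$

*(b) If $f$ is subcubic and $k_3>0$, then $q,\dot q,\widehat\Theta,u$ are bounded, and*

$$V(t)\le3\left(V(t_0)\,\mathrm e^{-\lambda(t-t_0)}+D\sqrt{\frac{2B}{\lambda}}+\frac{\underline c^2}{\gamma}\right) \tag{20}$$

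*for a constant $D$ that may depend on the system, the target, the controller, and the initial condition.*

*(c) If $f$ is subcubic and $k_3=0$, then $e(t)\to0$. If the shortcut is also pruned, then $\dot e(t)\to0$ and $q,\dot q,u$ are bounded.*

*(d) Let $f$ be any continuous function, and fix $\lambda,R>0$. There is a $\gamma^*$, depending on the system and the target, such that the conclusions of (a) and (b) hold whenever $\gamma\ge\gamma^*$, $k_3=\lambda/\gamma$, and $\|e(t_0)\|,\|r(t_0)\|,\|\widehat\Theta(t_0)\|\le R$. In this case $D$ is independent of $\gamma$, and the ultimate bounds on $\|e\|$ and $\|r\|$ are $O(\gamma^{-1/2})$ and $O(\gamma^{-1/4})$, respectively.*

*Proof:* Let $[t_0,T_{\max})$ be the interval of existence of a maximal solution. Since $\dot e=-k_1e+r$, the estimate (13) with $\beta=k_1$ gives (19) on this interval, for any $f$. Hence $q$ remains in a compact ball, on which $\underline MI_n\preceq M(q)\preceq\overline MI_n$ for some $\underline M,\overline M>0$.

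Using (4), (5), and (8),

$$\frac{\mathrm d}{\mathrm dt}\left(\frac12r^\top Mr\right)=r^\top\Delta-r^\top\Psi-\lambda r^\top Mr, \tag{21}$$

where

$$\Delta\triangleq M(\ddot q_d+k_1\dot e+\lambda r)+\tfrac12\dot Mr-f-\omega-(1-k_1^2)e-(k_1+k_2)r .$$

Adding (14) to (21) cancels the network output and yields

$$\dot V\le-2\lambda V+\|r\|\,(\|\Delta\|+\eta)+k_3\underline c^2 . \tag{22}$$

Since $e$ is bounded and $\dot q=\dot q_d+k_1e-r$, each term of $\Delta$ other than $f$ is bounded by a constant multiple of $1+\|r\|^2$.

*Parts (a) and (b).* Because $f$ is subcubic, there is a constant $D$ such that

$$\|\Delta\|+\eta\le D+\frac{\underline M}{2B}\|r\|^3 \tag{23}$$

on $[t_0,T_{\max})$. Using $\underline M\|r\|^2\le2V$ in (22) gives

$$\dot V\le\left(\frac{\|r\|^2}{B}-2\lambda\right)V+D\|r\|+k_3\underline c^2 .$$

By (12),

$$\exp\int_s^t\left(\frac{\|r\|^2}{B}-2\lambda\right)\mathrm d\tau\le\mathrm e^{1-\lambda(t-s)}\le3\,\mathrm e^{-\lambda(t-s)} .$$

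Grönwall's inequality therefore yields

$$V(t)\le3V(t_0)\,\mathrm e^{-\lambda(t-t_0)}+3\int_{t_0}^t\mathrm e^{-\lambda(t-s)}\left(D\|r(s)\|+k_3\underline c^2\right)\mathrm ds. \tag{24}$$

If $T_{\max}$ were finite, then (12) and (24) would bound $V$, and hence $r$ and $S$, on $[t_0,T_{\max})$. Furthermore, $c_j^2\le S+\Lambda$ by (11), and $\vartheta\in\mho_0$. The whole state would be bounded and the solution could be continued, which is a contradiction. This proves (a).

If $k_3>0$, then (24) and (13) with $\beta=\lambda$ give (20). The state is then bounded on $[t_0,\infty)$. Continuity of $\Psi$, Assumption 1, and (8) show that $u$ is bounded, which proves (b).

*Part (c).* Here $\lambda=0$, so $\int_{t_0}^\infty\|r\|^2\,\mathrm dt\le B$. The stable filter $\dot e=-k_1e+r$ has a square-integrable input, and therefore $e\to0$.

Suppose that the shortcut is pruned, and let $C$ denote time-independent constants that may change between occurrences. By (1) and (5),

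$$x_\ell=Kr+A_\ell\phi_\ell,\qquad K\triangleq\frac{\pi_0a}{\|E\|}>0 .$$

The gradient terms in (15) are now nonnegative, so the corrections vanish and $a\dot a=c_j\dot c_j=\gamma Kr^\top Pr$. Since $a,c_j\ge\underline c$,

$$0\le\dot K/K\le CK\|r\|^2 . \tag{25}$$

Let $V_1\triangleq\frac12r^\top Mr+\|A_\ell\|^2/(2\gamma)$. The last line of (16), together with (21) and (23), gives

$$\dot V_1\le\|r\|(\|\Delta\|+\eta)-\mu K\|r\|^2\le D\|r\|+\frac{\|r\|^2}{B}V_1 .$$

Since $\mathcal A_\ell$ is compact, $V_1+D\|r\|\le C(1+\|r\|^2)$. Thus

$$\dot V_1\le\left(\frac{\|r\|^2}{B}-1\right)V_1+C(1+\|r\|^2),$$

and Grönwall's inequality gives $V_1(t)\le3(V_1(t_0)+C+CB)$. Hence $r$, $\kappa$, $\phi_\ell$, and $\dot M$ are bounded. By Assumption 2,

$$M\dot r=-KPr+w(t)$$

for a bounded signal $w$.

If $K$ is bounded, then $Kr$ and $\dot r$ are bounded, and Barbalat's lemma gives $r\to0$. Otherwise, $K$ increases to infinity, and the inequality $\frac{\mathrm d}{\mathrm dt}(r^\top Mr)\le-2\mu K\|r\|^2+C$ again gives $r\to0$. In this second case, (25) shows that $y\triangleq Kr$ satisfies

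$$\frac{\mathrm d}{\mathrm dt}(y^\top My)\le\left(CK\|r\|^2+C-2\mu K\right)\|y\|^2+CK\|y\| .$$

For all sufficiently large $t$, the right-hand side is at most $-K\|y\|(\mu\|y\|-C)$, so $y$ is bounded. In both cases $x_\ell$ is bounded, and so are $\Psi$ and $u$. Finally, $\dot e=r-k_1e\to0$.

*Part (d).* Let $\gamma\ge1$. Since $\Lambda\le\max\{\underline c^2,R^2\}$, the product $\gamma B$ is uniformly bounded. The bound on $e$ from (19), and thus $\underline M$ and $\overline M$, can be chosen independently of $\gamma$ and of the admissible initial condition. Also, $V(t_0)\le\overline V\triangleq(\overline M+1)R^2/2$.

For fixed $\lambda$, the expression for $\Delta$ contains neither $\gamma$ nor the weights. Hence there is a constant $D$, independent of $\gamma$, such that $\|\Delta\|+\eta\le D$ whenever $V\le\overline V+1$. As long as $V\le\overline V+1$, (22) and (13) give

$$V(t)\le V(t_0)\,\mathrm e^{-\lambda(t-t_0)}+D\sqrt{2B/\lambda}+\underline c^2/\gamma .$$

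Select $\gamma^*\ge1$ so that the last two terms sum to less than one for all $\gamma\ge\gamma^*$. Then $V$ never reaches $\overline V+1$, so the estimate holds on $[t_0,T_{\max})$. Continuation and boundedness follow as in (a) and (b). The stated orders follow from (19), (20), and $B=O(1/\gamma)$. ∎

*Remark 2.* The initialization $A_0=\underline cE/\|E\|$, $A_1=\dots=A_{\ell-1}=0$, $c_j=\underline c$, with any admissible $A_\ell$ and $\vartheta$, gives

$$B=B_0\triangleq\frac{2\sqrt{2n(1+k_1^2)}}{\gamma\mu\,\underline c^{\,\ell-1}}.$$

For subcubic drift, any radius in (19) can therefore be assigned by fixing $\lambda$ and selecting $\gamma$, without knowledge of the system. If $k_3>0$, then restarting the estimates at later times and using (11) shows that the ultimate bound holds with $B_0$ for all initial weights.

By comparison, the squared radius in [1, Theorem 1] is at least $\delta/\lambda_V$, where, in the notation of [1],

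$$\delta=\frac{3(\overline\omega+\overline\varepsilon)^2}{4k_2}+\frac{k_3\overline\Theta^2}{2},\qquad \lambda_V<\frac{k_3}{2}.$$

That radius exceeds the search space bound $\overline\Theta$ for every admissible choice of gains.

*Remark 3.* The mechanism behind Theorem 1 is a feedback gain that the network builds up as needed. The theorem does not assert that the network identifies $f$. The sizes of the weights and of the input depend on the disturbance, and the weights may be unbounded when $k_3=0$. Actuator limits, sampling, and measurement noise are not considered.

## VI. Examples and Counterexamples

### A. Constants for an Existing Network

The ResNet in the experiment of [1] has two hidden layers per block, Swish and tanh activations, and search space bound one. Add the shortcut (1) to this network, and let $\mho_0$ be the unit ball. Each residual branch has three weight matrices and three activation layers, whose slopes have magnitude at most $1.1$. By the arithmetic–geometric mean inequality, its Lipschitz constant is at most $1.1^3(\|\theta_i\|^2/3)^{3/2}$. For each $\vartheta\in\mho_0$, these constants sum to at most $1.1^3/3^{3/2}<0.26$. Thus

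$$\|P-I_n\|_2\le\mathrm e^{0.26}-1<0.3,$$

and Assumption 2 holds with $\mu=0.7$ for any number of residual blocks.

Take $\underline c=1$ and the gains $k_1=0.77$, $k_2=0.66$, $k_3=10^{-6}$, and $\gamma=0.025$ reported in [1]. Then (12) and Remark 2 give

$$\limsup_{t\to\infty}\frac1{t-t_0}\int_{t_0}^t\|r\|^2\,\mathrm d\tau\le\lambda B_0\le5.1\times10^{-6}\sqrt n$$

for every system with subcubic drift that satisfies Assumption 1. Here $B_0\approx204\sqrt n$, so a small pointwise radius in (19) requires a larger $\gamma$ or $\underline c$.

### B. Necessity of Depth and of an Unbounded Search Space

**Proposition 1.** *Let $M=g=I_n$, $f=0$, and $q_d=0$. Suppose that either (i) $\mho$ is replaced by a compact convex set, for a ResNet of any size, or (ii) $\ell=1$ and Assumption 2 holds. For any gains, any initial weights, and any $N>0$, there are a bounded continuous disturbance and a closed-loop solution with $e(t_0)=\dot e(t_0)=0$ and $\|e(t_0+1)\|=N$.*

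*Proof:* Prescribe $q(t)=(t-t_0)^2v$ with $\|v\|=N$, and solve (9) along this curve. The signals $\kappa$ and $r$ are bounded on $[t_0,t_0+1]$.

In case (i), the weights are bounded. In case (ii), $\vartheta$, $\phi_0$, $\phi_1$, and $P$ are bounded, and (2) reduces to

$$G_0=c_1P^\top r\phi_0^\top,\qquad G_1=P^\top r\phi_1^\top,\qquad H_1=r^\top PA_0\phi_0 .$$

These expressions grow at most linearly in $(A_0,A_1,c_1)$. In both cases, the weights exist on all of $[t_0,t_0+1]$, and (8) defines a continuous input $u$ there. Set $\omega\triangleq\ddot q-u$ on this interval and extend it by its endpoint values. The prescribed curve is then a closed-loop solution. ∎

Thus no disturbance-independent bound of the form (19) holds in either case. In particular, such a bound cannot be obtained by refining the analysis of [1] while retaining its compact search space.

### C. Sharpness of the Growth Exponent

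**Proposition 2.** *Let $n=1$, $M=g=1$, $q_d=\omega=0$, and $f=|\dot q|^p$ with $p>3$. Suppose that all activations have bounded derivatives. For any network size, gains, and initial weights, every maximal solution with $q(t_0)=0$ and sufficiently large $\dot q(t_0)=v_0$ escapes in finite time.*

*Proof:* Consider the region where $|q|\le1$, $\dot q\ge1$, and $\|\widehat\Theta-\widehat\Theta(t_0)\|\le1$. There, every neuron output is $O(\dot q)$ and every layer-to-layer Jacobian is bounded. Hence $|u|\le C\dot q$ and $\|\dot{\widehat\Theta}\|\le C\dot q^2$, with $C$ independent of $v_0$.

For large $v_0$, it follows that $\dot q$ increases and $\ddot q\ge\dot q^p/2$ while the solution remains in this region. During that time,

$$\int_{t_0}^t\dot q^2\,\mathrm d\tau\le2\int_{v_0}^\infty v^{2-p}\,\mathrm dv=\frac{2v_0^{3-p}}{p-3}.$$

The right-hand side bounds each of $t-t_0$, $|q(t)|$, and $\|\widehat\Theta(t)-\widehat\Theta(t_0)\|/C$, and it tends to zero as $v_0\to\infty$. For large $v_0$, the solution therefore never leaves the region, and its interval of existence is finite. ∎

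## VII. Conclusion

A trainable shortcut through at least two hidden layers allows the gradient law of [1] to enforce an explicit budget on the squared tracking error, provided that the residual blocks satisfy Assumption 2. For subcubic drift, this budget yields global exponential convergence of the position error to a ball that is independent of the system and the disturbance, with no gain condition. For arbitrary continuous drift, the result is semi-global. The borderline case of exactly cubic growth is not settled here, nor is it determined whether the same bound can hold without a structured shortcut.
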